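# The Worst Case of the Partition into Cliques Bound for the Minimum Sum Coloring Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Moukrim, Sghiouer, Lucet and Li bound the chromatic sum $\Sigma(G)$ from below by the value $\Sigma_{clique}(G)$ of a best partition into cliques. We determine how much this bound can lose, in terms of two measures of imperfection. Let $\eta(G)$ and $\rho(G)$ be the maxima of $|H|/(\alpha(H)\omega(H))$ and of $\chi(H)/\omega(H)$ over the induced subgraphs $H$ of $G$. We prove that $\Sigma(G)/\Sigma_{clique}(G)$ is at most $8\,\eta(G)$ and at most $\mu\,\rho(G)$, where $\mu=3.591\ldots$ solves $\mu\ln\mu=\mu+1$. We then construct graphs, with $\eta$ and $\rho$ large, which show that both constants are best possible. A greedy partition already achieves them, so solving the partition problem exactly improves neither. For line graphs of simple graphs whose average color in an optimal coloring tends to infinity, we prove that the worst ratio tends to exactly $3/2$.

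*Keywords:* Minimum Sum Coloring, Lower bounds, Partition into cliques, Worst-case analysis.

## 1. Introduction

The Minimum Sum Coloring Problem (MSCP) asks for a proper coloring of a graph by positive integers with the least total [14]. Large instances are treated by heuristics [13], whose solutions have to be judged against lower bounds.

Moukrim, Sghiouer, Lucet and Li [17, 18] obtained such bounds by keeping only the edges of a partition into cliques. They named the search for the best partition PCMSCP. By running one coloring algorithm on a graph and on its complement, they computed both an upper and a lower bound. Wu and Hao [20] found better partitions by extracting large cliques. On some benchmarks the bound is optimal, while on others it is far below the later bounds based on independent sets [10, 15]. To our knowledge, its sharp worst-case behavior has not been determined.

The closest theoretical results concern approximation algorithms. Repeated removal of a maximum independent set approximates MSCP within a factor 4, and this is tight [1, 2, 7]. Repeated removal of a maximum clique approximates the largest number of edges in a partition into cliques within a factor 2 [5]. Neither result compares the two optima. Gandhi, Halldórsson, Kortsarz and Shachnai [8] obtained the ratio $3.591\ldots$ on perfect graphs by rounding a linear program, whose value is at least that of PCMSCP. Darbouy and Friggstad [4] studied a generalization of MSCP on graphs with $\chi=O(\omega)$ in all induced subgraphs.

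Our purpose is to find the exact constants relating PCMSCP to MSCP. We first show that one greedy algorithm, run on $G$ and on its complement, gives bounds within a factor $8\eta(G)$ of each other. Its lower bound is also within a factor $\mu\rho(G)$ of the chromatic sum. These two proofs adapt arguments from [7] and [8, 11]. The first characterizes the hereditary classes on which PCMSCP is within a constant factor of MSCP.

Our main result is a construction showing that neither $8$ nor $\mu$ can be lowered, even if both problems are solved exactly. The constants are approached as $\eta$ and $\rho$ grow. We do not determine the worst ratio for a fixed value of these parameters, in particular for perfect graphs. We do obtain the sharp asymptotic ratio $3/2$ for line graphs of simple graphs with large average color.

Section 2 gives the definitions. Section 3 proves the two guarantees, and Section 4 shows that they are sharp. Section 5 treats line graphs, and Section 6 concludes. The probabilistic estimates are in the Appendix.

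## 2. Minimum Sum Coloring Problem

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices, and let $\overline G$ be its complement. We write $\alpha$, $\omega$ and $\chi$ for the independence, clique and chromatic numbers, and $G(X)$ for the subgraph induced by $X$. The *chromatic sum* $\Sigma(G)$ is the minimum of $\sum_v c(v)$ over the proper colorings $c:V\to\{1,2,\ldots\}$. For every coloring,

$$\sum_v c(v)=\sum_{k\ge0}|\{v:c(v)>k\}|.\tag{1}$$

The *value* of a partition of $V$ into cliques $V_1,\ldots,V_l$ is $\sum_i |V_i|(|V_i|+1)/2$. PCMSCP asks for the largest value, denoted $\Sigma_{clique}(G)$. The colors in a clique are distinct, so $n\le\Sigma_{clique}(G)\le\Sigma(G)$.

**Definition 1.** *With $H$ ranging over the nonempty induced subgraphs of $G$, and $|H|$ denoting the number of vertices, let*

$$\eta(G)=\max_H\frac{|H|}{\alpha(H)\,\omega(H)},\qquad \rho(G)=\max_H\frac{\chi(H)}{\omega(H)}.$$

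We have $1\le\eta(G)\le\rho(G)$ and $\eta(G)=\eta(\overline G)$. By a theorem of Lovász [16], each parameter equals 1 exactly when $G$ is perfect.

Let $\mu=3.591\ldots$ be the root of $\mu\ln\mu=\mu+1$. The tangent to the logarithm at $\mu$ gives

$$x+1\ge\mu\ln x\qquad(x>0).\tag{2}$$

## 3. Upper and Lower Bounds for MSCP

### 3.1. Greedy partition into cliques

At step $k$, the *greedy algorithm* gives color $k$ to a maximum independent set of the uncolored vertices, breaking ties arbitrarily. Let $UB_{gr}$ be the sum of colors that it produces on $G$. On $\overline G$ it produces a partition of $G$ into cliques, whose value we call $LB_{gr}$. Thus

$$LB_{gr}\le\Sigma_{clique}(G)\le\Sigma(G)\le UB_{gr}.$$

Let $q(v)$ be the size of the greedy clique containing $v$. Then $LB_{gr}=\frac12\sum_v(q(v)+1)$.

**Property 1.** *For every $t>0$, the vertices with $q(v)\le t$ contain no clique of size greater than $t$.*

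Indeed, all these vertices are still present when the algorithm first selects a clique of size at most $t$, and that clique is maximum.

### 3.2. Two guarantees

The first proof uses the halving argument of Feige, Lovász and Tetali [7].

**Proposition 1.** *Every graph satisfies $UB_{gr}\le 8\,\eta(G)\,LB_{gr}$.*

*Proof.* Write $\eta=\eta(G)$. Number the vertices so that $q_j=q(v_j)$ is nonincreasing. Let $X$ be a set of $x\ge1$ vertices, and put $j=\lceil x/2\rceil$. The set $X\setminus\{v_1,\ldots,v_{j-1}\}$ has at least $x/2$ vertices, and its clique number is at most $q_j$ by Property 1. Hence $\alpha(G(X))\ge x/(2\eta q_{\lceil x/2\rceil})$.

Let $r_k$ be the number of uncolored vertices after $k$ greedy steps on $G$. If $r_k>0$, then

$$r_k\le 2\eta\, q_{\lceil r_k/2\rceil}(r_k-r_{k+1})\le 2\eta\sum_{x=r_{k+1}+1}^{r_k}q_{\lceil x/2\rceil}.$$

By (1), $UB_{gr}\le2\eta\sum_{x=1}^n q_{\lceil x/2\rceil}\le4\eta\sum_v q(v)\le8\eta\,LB_{gr}$. ∎

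The second proof uses the randomized geometric grouping of [8, 11], whose constant goes back to Goemans and Kleinberg [9]. Property 1 takes the place of the linear program of [8].

**Proposition 2.** *Every graph satisfies $\Sigma(G)\le\mu\,\rho(G)\,LB_{gr}$.*

*Proof.* Write $\rho=\rho(G)$. Choose $\theta$ uniformly in $[0,1)$, and put $t_j=\mu^{j+\theta}$ for $j\in\mathbb Z$. Group $j$ consists of the vertices with $t_{j-1}<q(v)\le t_j$. By Property 1 it can be colored with at most $\rho t_j$ colors. Give the groups consecutive ranges of colors, in increasing order of $j$, and permute each range at random.

Given $\theta$, a vertex $v$ of group $j$ has expected color at most

$$\sum_{i<j}\rho t_i+\frac{\rho t_j+1}{2}=\rho t_j\,\frac{\mu+1}{2(\mu-1)}+\frac12.$$

For fixed $v$, the number $\log_\mu(t_j/q(v))$ is uniform in $[0,1)$. The mean of $t_j$ is therefore $q(v)(\mu-1)/\ln\mu$, and the expected color of $v$ is at most $(\mu\rho\, q(v)+1)/2$. Summing over $v$ proves the result. ∎

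**Corollary 1.** *On a class of graphs closed under induced subgraphs, $\Sigma/\Sigma_{clique}$ is bounded if and only if $\eta$ is bounded.*

*Proof.* One direction is Proposition 1. For the other, list the colors of the vertices of a graph $H$ in nondecreasing order. The $j$-th is at least $j/\alpha(H)$, so $\Sigma(H)\ge|H|^2/(2\alpha(H))$. Also $\Sigma_{clique}(H)\le|H|\,\omega(H)$. Hence some induced subgraph of $G$ has ratio at least $\eta(G)/2$. ∎

**Theorem 1.** *For every $\varepsilon>0$ and every sufficiently large real $r$, there are graphs $G_1$ and $G_2$ such that*

$$\eta(G_1)\le r\quad\text{and}\quad\Sigma(G_1)\ge(8-\varepsilon)\,r\,\Sigma_{clique}(G_1),$$

$$\rho(G_2)\le r\quad\text{and}\quad\Sigma(G_2)\ge(\mu-\varepsilon)\,r\,\Sigma_{clique}(G_2).$$

*In particular, the constants in Propositions 1 and 2 cannot be lowered, even with $\Sigma(G)$ in place of $UB_{gr}$ and $\Sigma_{clique}(G)$ in place of $LB_{gr}$.*

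The next section proves this theorem.

## 4. Worst-case graphs

### 4.1. General outline

We need a large chromatic sum and a poor partition into cliques. At the same time, every induced subgraph that is hard to color must contain a large clique.

Each vertex receives a *level* and some *labels*. Vertices with a common label are nonadjacent, and the other pairs are joined at random, with probabilities depending on their levels. The labels describe essentially all large independent sets, so a coloring amounts to an ordering of the labels. The levels determine the sizes of the cliques.

### 4.2. Levels and labels

Let $N\ge9$, $D\ge1$ and $R\ge2$ be integers. Take disjoint sets of labels $F_2,\ldots,F_N$ with $|F_j|=DjR$, and let $K$ be the total number of labels.

A *random vertex* first draws a level $\ell\in\{2,\ldots,N\}$ with

$$\Pr(\ell>i)=1/i\qquad(1\le i<N).$$

Then, independently for each $j$ with $\ell\le j\le N$, it draws a uniform $D$-element subset of $F_j$ and carries these labels. Note that $\mathbb E\,\ell=1+\sum_{i<N}1/i\le\ln N+2$.

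For a set $B$ of labels, let $u(B)$ be the probability that a random vertex carries no label of $B$. Given an ordering of all labels, let $B_k$ consist of the first $k$. The *cost* of the ordering is $\sum_{k=0}^{K-1}u(B_k)$. This is the expected position of the first label carried by a random vertex.

### 4.3. Cost of an ordering

The choice $D=1$ leads to the constant $\mu$, and a large $D$ leads to the constant 8.

**Proposition 3.** *If $D=1$, every ordering has cost at least $R(\frac\mu2\ln N-\frac12)$.*

*Proof.* Let $P_j$ and $P'_j$ be the positions of two uniform labels of $F_j$. Take all these variables independent of each other and of $\ell$. The cost is $\mathbb E\min_{g\ge\ell}P_g$. This minimum equals the number of labels whose position does not exceed it. Counting these labels in each $F_j$ gives

$$\text{cost}=R\sum_{j=2}^N j\,\Pr\Big(P'_j\le\min_{g\ge\ell}P_g\Big).$$

Let $Z_j=\min\{P_g:g\ge\ell,\ g\ne j\}$, with $\min\emptyset=\infty$. Condition on $\ell$, and consider the event in the $j$-th term.

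- If $\ell>j$, the event is $P'_j<Z_j$. It has the same probability as $P_j<Z_j$.
- If $\ell\le j$, the event is "$P'_j\le P_j$ and $P'_j<Z_j$". Exchanging $P_j$ and $P'_j$ gives an equally likely event, and the union of the two contains $\{P_j<Z_j\}$. So its probability is at least half that of $P_j<Z_j$.

Consequently

$$\text{cost}\ge R\;\mathbb E\sum_{j=2}^N\frac j2\big(1+\mathbf 1[\ell>j]\big)\,\mathbf 1[P_j<Z_j].\tag{3}$$

Now fix $P_2,\ldots,P_N$. Let $j_1<\cdots<j_m=N$ be the indices $j$ such that $P_j<P_g$ for all $g>j$, and put $j_0=1$. Then $P_{j_k}=\min_{g>j_{k-1}}P_g$, so $P_{j_k}<Z_{j_k}$ whenever $\ell>j_{k-1}$. The mean over $\ell$ of the sum in (3) is therefore at least

$$\sum_{k=1}^m\frac{j_k}{2}\big(\Pr(\ell>j_{k-1})+\Pr(\ell>j_k)\big)=\frac12\sum_{k=1}^m\Big(\frac{j_k}{j_{k-1}}+1\Big)-\frac12.$$

By (2), this is at least $\frac\mu2\ln N-\frac12$. ∎

**Proposition 4.** *For every $N\ge 9$ there is a $D$ such that, for all $R\ge D$, every ordering has cost at least $R(4\ln N-13)$.*

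*Proof.* Let $1\le b\le N$, and let $B$ contain at most $2bR$ labels. Put $y_j=|B\cap F_j|/R$, so that $\sum_jy_j\le2b$. For $R\ge D>N$, a uniform $D$-subset of $F_j$ avoids $B$ with probability

$$\prod_{g=0}^{D-1}\Big(1-\frac{y_jR}{DjR-g}\Big)\ge\Big(1-\frac{y_j}{(D-1)j}\Big)^D.$$

As $D\to\infty$, the right side tends to $e^{-y_j/j}$, uniformly for $0\le y_j\le2N$.

Put $\lambda(x)=\sum_{j\ge x}y_j/j$, so that $\int_1^N\lambda(x)\,dx\le2b$. Since $\Pr(\ell=i)\ge\int_{i-1}^ix^{-2}dx$, we can choose $D$, depending only on $N$, so that

$$u(B)\ge\int_1^N x^{-2}e^{-\lambda(x)}\,dx-\frac1{2N}.$$

The inequality $e^t\ge1+t$ gives

$$x^{-2}e^{-\lambda(x)}\ge\begin{cases}b^{-2}\big(1+2\ln(b/x)-\lambda(x)\big)&\text{if }x\le b,\\ x^{-2}-b^{-2}\lambda(x)&\text{if }x\ge b.\end{cases}$$

Integrating, we obtain

$$u(B)\ge\frac{3b-3-2\ln b}{b^2}+\Big(\frac1b-\frac1N\Big)-\frac{2b}{b^2}-\frac1{2N}=\frac2b-\frac{3+2\ln b}{b^2}-\frac{3}{2N}.$$

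As $K\ge2NR$, the cost is at least $2R\int_1^Nu(B_{\lfloor2bR\rfloor})\,db$. Finally $\int_1^\infty(3+2\ln b)b^{-2}db=5$, so the cost is at least $R(4\ln N-10-3)$. ∎

### 4.4. Construction of the graph

From now on $N$ and $D$ are fixed and $R\to\infty$. Implicit constants may depend on $N$ and $D$. Put

$$z=R^{1/(N+1)},\qquad n=\lfloor Rz^3\rfloor,\qquad s=\lceil R/\ln R\rceil,\qquad h=\lceil z^{5/2}\rceil,\qquad d=DN.$$

Take $n$ independent random vertices. Each carries between 1 and $d$ labels. Form a graph $\Gamma$ by joining each pair $v,w$ independently with probability

$$z^{-1/\ell(v)-1/\ell(w)}.$$

Obtain $G$ from $\Gamma$ by deleting every edge whose ends have a common label. The set $S_a$ of vertices carrying a label $a$ is then independent in $G$.

**Proposition 5.** *With probability tending to 1, all of the following hold.*

- *(a) Every clique $C$ of $\Gamma$ satisfies $|C|(|C|-1)\le(N+4)\sum_{v\in C}\ell(v)$.*
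- *(b) For $1\le i\le N$, every set of $s$ vertices of level at least $i$ contains a clique of $\Gamma$ of size $Ni$.*
- *(c) For every independent set $I$ of $G$, some label $a$ satisfies $|I\setminus S_a|\le2dh$.*
- *(d) For every set $B$ of labels, at least $n\,u(B)-n/z$ vertices carry no label of $B$.*
- *(e) $\sum_v\ell(v)\le n(\ln N+5/2)$.*

The proof is in the Appendix. We fix a graph $G$ with these five properties.

### 4.5. Evaluation of the graph

*Partitions into cliques.* Put $y_v=1+(N+4)\ell(v)/2$. By (a), every clique $C$ of $G$ satisfies

$$\sum_{v\in C}y_v\ge\frac{|C|(|C|+1)}2.\tag{4}$$

Summing over a partition and using (e), we get

$$\Sigma_{clique}(G)\le\sum_vy_v\le\frac n2(N+4)(\ln N+3).\tag{5}$$

*Induced subgraphs.* Let $X\subseteq V$ be nonempty, let $w=\omega(G(X))$, and put $i=\min\{\lfloor w/N\rfloor,N\}$. Split $X$ into the set $X'$ of vertices of level at most $i$ and the remaining set $X''$.

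If $X''$ is nonempty, then $i<N$ and $w<N(i+1)$. Choose a maximal set $Y\subseteq X''$ in which no two vertices have a common label. The graphs $G$ and $\Gamma$ agree on $Y$, so (b) gives $|Y|<s$. By maximality, every vertex of $X''$ carries a label of some vertex of $Y$. Hence $X''$ is covered by at most $ds$ independent sets.

If $X'$ is nonempty, then $i\ge2$, and each vertex of $X'$ lies in exactly $D$ of the $DiR$ independent sets $S_a$ with $a\in F_i$. Hence $|X'|\le iR\,\alpha(G(X))$. When $D=1$, these sets color $X'$ with at most $iR$ colors.

Since $iR+ds\le w(R/N+ds)$, we conclude that

$$\eta(G)\le R/N+ds,\qquad\text{and}\qquad\rho(G)\le R/N+ds\ \text{ if }D=1.\tag{6}$$

*Colorings.* Let $X_1,X_2,\ldots$ be the color classes of an optimal coloring. By (c), choose labels $a_k$ with $|X_k\setminus S_{a_k}|\le2dh$. Order the labels by first appearance in this sequence, with the unused labels last. Then $B_k$ contains the labels chosen for the first $k$ classes.

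For $k<K$, at most $2dhK$ vertices with no label in $B_k$ have color at most $k$. By (d), the number of vertices of color greater than $k$ is thus at least

$$n\,u(B_k)-n/z-2dhK=n\,u(B_k)-o(n),$$

because $K=O(R)$ and $hK=O(Rz^{5/2})$. By (1),

$$\Sigma(G)\ge n\sum_{k=0}^{K-1}u(B_k)-o(nR).\tag{7}$$

*Proof of Theorem 1.* Put $c=4$ for $G_1$ and $c=\mu/2$ for $G_2$. Choose $N\ge9$ so large that $c\ln N>14$ and

$$\frac{2(N-1)(c\ln N-14)}{(N+4)(\ln N+3)}\ge2c-\varepsilon.$$

Take $D$ from Proposition 4 for $G_1$, and $D=1$ for $G_2$. Let $R=\lceil(N-1)r\rceil$.

Since $ds=o(R)$, we have $R/N+ds\le r$ for large $r$. So (6) gives the required bound on $\eta$ or $\rho$. By (7) and Propositions 3 and 4, we have $\Sigma(G)\ge nR(c\ln N-14)$ for large $r$. Together with (5), this gives $\Sigma(G)\ge(2c-\varepsilon)\,r\,\Sigma_{clique}(G)$. ∎

The linear program of [8] minimizes $\sum_vy_v$ subject to (4) for all cliques. Inequality (5) bounds its value too, which gives a stronger conclusion.

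**Corollary 2.** *Theorem 1 remains true with the value of this linear program in place of $\Sigma_{clique}$.*

## 5. Line graphs

In the scheduling model of [18], suppose that each job uses two resources and that no two jobs use the same pair. The graph of conflicts is then the line graph $G=L(W)$ of a simple graph $W$ with $n$ edges. The vertices of $W$ are the resources.

We derive both a partition and a coloring from one set of prices, those of the Eisenberg–Gale program [6]. Minimize

$$\sum_v\sigma_v-\sum_{vw\in E(W)}\ln(\sigma_v+\sigma_w)$$

over the vectors $\sigma\ge0$ for which the logarithms are defined. The sublevel sets are compact, so a minimizer exists. Put $T_e=\sigma_v+\sigma_w$ for $e=vw$, and $T=\sum_eT_e$. The optimality conditions are

$$\sum_{e\ni v}\frac1{T_e}\le1,\quad\text{with equality if }\sigma_v>0.\tag{8}$$

In particular, $T_e\ge1$ for every edge.

### 5.1. Lower bound

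**Proposition 6.** *We have $\Sigma_{clique}(G)\ge T/3+n/2$.*

*Proof.* Independently for each vertex $v$ of $W$, choose $\xi_v$ uniformly in $[0,2\sigma_v]$. Assign each edge to its end with the larger $\xi$, and let $x_v$ be the number of edges assigned to $v$. These edges form a clique of $G$, so

$$2\Sigma_{clique}(G)-n\ge\sum_vx_v^2\ge\sum_v(2x_v\xi_v-\xi_v^2)=\sum_{vw\in E(W)}2\max\{\xi_v,\xi_w\}-\sum_v\xi_v^2.$$

Take expectations. If the ends of an edge have prices $a\ge b$, then $a>0$ and $\mathbb E\,2\max\{\xi_v,\xi_w\}=2a+2b^2/(3a)$. By (8),

$$\sum_v\mathbb E\,\xi_v^2=\frac43\sum_v\sigma_v^2=\frac43\sum_{vw\in E(W)}\frac{\sigma_v^2+\sigma_w^2}{\sigma_v+\sigma_w}.$$

Each edge $e$ therefore contributes

$$2a+\frac{2b^2}{3a}-\frac{4(a^2+b^2)}{3(a+b)}=\frac23(a+b)+\frac{2b(a-b)^2}{3a(a+b)}\ge\frac23T_e.$$

Hence $2\Sigma_{clique}(G)-n\ge2T/3$. ∎

### 5.2. Upper bound

We use the rounding method of Beck and Fiala [3]. We also use Vizing's theorem [19], by which a simple graph of maximum degree $\Delta$ has a proper edge coloring with $\Delta+1$ colors.

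**Proposition 7.** *We have $\Sigma(G)\le T/2+2\sqrt{nT}+3n$.*

*Proof.* Put $k=\lceil2\sqrt{T/n}\rceil$ and $b_e=\lceil T_e/k\rceil$. Assign each edge $e$ fractionally to the blocks $b=1,\ldots,b_e$ by setting $x_{e,b}=1/b_e$. By (8), each *load* $\sum_{e\ni v}x_{e,b}$ is at most $k$. Moreover,

$$f(x):=\sum_{e,b}\Big(b-\frac12\Big)x_{e,b}=\sum_e\frac{b_e}2\le\frac{T+kn}{2k}.$$

Suppose that $p>0$ variables lie strictly between 0 and 1. At most $p/2$ edges have such a variable, since $\sum_bx_{e,b}=1$. At most $2p/5$ loads contain five or more of them, since each variable occurs in two loads. As $p/2+2p/5<p$, some nonzero change of the fractional variables preserves all these sums. Follow it, with the sign that does not increase $f$, until another variable becomes integral. Repeat until all variables are integral.

A load stays unchanged until at most four of its variables are fractional, and afterwards it grows by less than 4. Each block thus ends as a simple graph of maximum degree at most $k+3$.

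Color block $b$ with the $b$-th range of $k+4$ consecutive colors, and permute that range at random. Its edges have mean color $(k+4)(b-\frac12)+\frac12$. Therefore

$$\Sigma(G)\le(k+4)\frac{T+kn}{2k}+\frac n2=\frac T2+\frac{2T}k+\frac{(k+5)n}2\le\frac T2+2\sqrt{nT}+3n.\qquad∎$$

**Theorem 2.** *If $G$ has $n$ vertices and is the line graph of a simple graph, then*

$$\Sigma(G)\le\frac32\,\Sigma_{clique}(G)+6\sqrt{n\,\Sigma_{clique}(G)}.$$

*Thus, on such graphs, $\Sigma/\Sigma_{clique}\le3/2+o(1)$ as $\Sigma/n\to\infty$. For $G=L(K_p)$, the ratio tends to $3/2$ as $p\to\infty$.*

*Proof.* Write $Q=\Sigma_{clique}(G)$. Propositions 6 and 7 give $\Sigma(G)\le\frac32Q+2\sqrt{3nQ}+\frac94n$. The stated inequality follows from $n\le Q$. It implies $\Sigma(G)\le\frac{15}2Q$, so $n/Q\to0$ when $\Sigma/n\to\infty$.

For $W=K_p$, the colors at each vertex of $W$ sum to at least $\binom p2=n$. Hence $\Sigma(G)\ge pn/2\sim p^3/4$.

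The value of a partition into cliques is $n$ plus the number of pairs of edges of $W$ lying in a common part. Each such pair spans three vertices. A triple of vertices accounts for at most one pair, unless its three edges form a part, in which case it accounts for three. There are at most $n/3$ such parts. So $Q\le n+\binom p3+2n/3\sim p^3/6$, and the ratio tends to $3/2$. ∎

## 6. Conclusion

No lower bound for MSCP can exceed the PCMSCP bound by more than a factor $\min\{8\eta(G),\,\mu\rho(G)\}$. As these parameters grow, each of the two constants is approached. Better partition algorithms help on particular instances, but neither an exact algorithm nor the clique linear program improves on the constants of the greedy partition. For line graphs of simple graphs with large average color, the room for improvement is asymptotically a factor $3/2$.

The exact worst ratio for a fixed value of $\eta$ or $\rho$ remains open. For perfect graphs, Proposition 2 bounds it by $\mu$, and our construction does not apply.

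## 7. Appendix

We prove Proposition 5. Recall that $R=z^{N+1}$, $n\le z^{N+4}$ and $K=O(R)$.

**(a)** Condition on the levels. Consider a list of levels $\ell_1,\ldots,\ell_k$ with mean $\bar\ell$ that violates the inequality, so that $k-1>(N+4)\bar\ell$. Since $\sum_j1/\ell_j\ge k/\bar\ell$, the expected number of cliques with these levels is at most

$$n^kz^{-(k-1)\sum_j1/\ell_j}\le z^{k\,(N+4-(k-1)/\bar\ell)}=o(1).$$

There are boundedly many lists with $k\le(N+4)N+2$. Every list of exactly this length violates the inequality, so larger cliques are excluded as well.

**(b)** We use the following consequence of Janson's inequality [12, Theorem 3.9]. For each fixed $k\ge2$ there is $c_k>0$ such that, for large $s$, the binomial random graph on $s$ vertices with edge probability $p$ has no clique of size $k$ with probability at most

$$\exp\Big(-c_k\min_{2\le j\le k}s^jp^{j(j-1)/2}\Big).$$

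Condition on the levels. Vertices of level at least $i$ are joined independently with probability at least $p=z^{-2/i}$. For $2\le j\le Ni$ and large $R$,

$$s^jp^{j(j-1)/2}=s\,(sz^{-j/i})^{j-1}\ge s\,z/\ln R.$$

A given set of $s$ vertices therefore fails with probability $\exp(-\Omega(sz/\ln R))$. There are at most $n^s=\exp(O(s\ln R))$ such sets, and $z/\ln^2R\to\infty$. The union bound applies.

**(c)** A random vertex carries two given distinct labels with probability $O(R^{-2})$. The expected number of pairs of labels carried by three common vertices is thus $O(R^2n^3R^{-6})=O(z^{8-N})=o(1)$. We may therefore condition on levels and labels such that $|S_a\cap S_{a'}|\le2$ whenever $a\ne a'$.

Call a pair of vertices *free* if they have no common label. Free pairs are edges of $G$ independently, each with probability at least $z^{-2}$. The probability that some independent set has at most $2dh$ vertices and at least $h^2/2$ free pairs is at most

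$$(n+1)^{2dh}\exp(-z^{-2}h^2/2)=o(1),$$

because $hz^{-2}\ge\sqrt z$. Assume that no such set exists, and let $I$ be independent. There are two cases.

*Case 1: $|I\cap S_a|\ge h$ for some label $a$.* A vertex outside $S_a$ shares a label with at most $2d$ vertices of $S_a$. If $I$ had $h$ vertices outside $S_a$, these and $h$ vertices of $I\cap S_a$ would span at least $h(h-2d)\ge h^2/2$ free pairs. Hence $|I\setminus S_a|<h$.

*Case 2: $|I\cap S_a|<h$ for every label $a$.* Each vertex of $I$ shares a label with fewer than $dh$ vertices of $I$, itself included. Any $2dh$ vertices of $I$ would then span at least $d^2h^2$ free pairs. Hence $|I|<2dh$, and any label satisfies (c).

**(d)** For fixed $B$, the number of vertices with no label in $B$ is binomial with parameters $n$ and $u(B)$. By Hoeffding's inequality, it is below $n\,u(B)-n/z$ with probability at most $\exp(-2n/z^2)=\exp(-\Omega(Rz))$. There are only $2^K=\exp(O(R))$ sets $B$.

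**(e)** This follows from $\mathbb E\,\ell\le\ln N+2$ and the law of large numbers. ∎
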